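# Tight Error Bounds and Near-Optimal Fixed Allocations for Bayesian Best-Arm Identification in Structured Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider Bayesian fixed-budget best-arm identification when the number of samples of each arm is chosen before any reward is seen. Existing bounds on the probability of error add one term for every pair of arms, and they can exceed the true error by an arbitrarily large factor. We prove that only the hardest competitor of the best arm matters. Let $\mathcal Q_n$ be the prior average of the largest probability with which a single arm overtakes the best one. In Gaussian multi-armed, linear and hierarchical bandits, the error lies between $\mathcal Q_n$ and $4\mathcal Q_n$ for every prior, allocation, budget and number of arms. Moreover, $4\mathcal Q_n$ never exceeds the bound of Nguyen et al. (2025). With other constants, the characterization extends to log-concave priors and generalized linear rewards. We also compute an allocation within a constant factor of the best fixed one, and determine the largest possible gain from adaptivity up to a constant.

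## 1 INTRODUCTION

In fixed-budget best-arm identification (BAI), a learner draws $n$ noisy rewards from $K$ arms and then names the arm it believes to have the highest mean (Audibert et al., 2010). In the Bayesian version, the instance comes from a known prior, and the criterion is the probability of error (PoE) averaged over that prior (Atsidakou et al., 2022). Nguyen et al. (2025) proposed PI-BAI, which splits the budget in advance and returns the arm with the largest posterior mean. Their main theorem bounds its PoE for any split by a sum over pairs of arms.

**The question of tightness.** This sum is known to be nearly tight for two arms. With more arms it charges for every pair, even pairs that have almost no chance of containing the best arm. Since the allocation is chosen by minimizing the bound, this slack can also misdirect the budget. We therefore ask: *which quantity determines the PoE of a fixed allocation for all $K$ and $n$, and can the PoE be approximately minimized?*

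**Prior works on Bayesian BAI.** Atsidakou et al. (2022) bound the PoE of an elimination algorithm by a pairwise sum and give a lower bound for $K=2$. Nguyen et al. (2025) improve the upper bound and extend it to structured models. They leave open lower bounds for $K>2$, non-Gaussian distributions, and logistic bandits. For independent Gaussian priors with a common variance and unit noise, Huang et al. (2026) prove that every algorithm has PoE at least $(\sqrt{2/\pi}-o(1))\kappa/\sqrt n$, where $\kappa$ is the density at zero of the gap between the two best arms. That result fixes the prior and lets $n\to\infty$. We know of no earlier published bound for general fixed allocations that is tight uniformly in $K$, $n$ and the prior.

**Contributions.** **1)** We determine the PoE of PI-BAI within a factor 4 in all the Gaussian models of Nguyen et al. (2025), by a bound that is never larger than their pairwise sum. **2)** We extend this to log-concave priors and generalized linear rewards, and give a closed-form $\mathcal O(1/\sqrt n)$ bound for logistic bandits. **3)** We show that minimizing the pairwise sum can be arbitrarily suboptimal, and replace it by a convex program with a constant-factor guarantee. **4)** We prove a prior-dependent lower bound for adaptive algorithms at finite budgets. It shows that adaptivity gains at most a factor $\mathcal O(\sqrt d)$ in dimension $d$, and this order is attained.

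## 2 A NEW ERROR BOUND

**Notation.** We write $[K]=\{1,\dots,K\}$, $\Delta_K$ for the simplex and $\|v\|_A^2=v^\top Av$. The standard normal density and distribution function are $\phi$ and $\Phi$.

**Background.** The arms are distinct vectors $x_1,\dots,x_K\in\mathbb R^d$, with $K\ge2$, and $u_{ij}=x_i-x_j$. The parameter $\theta$ has a known log-concave prior density. Except in Section 4.3, pulling arm $A_t$ gives a reward $Y_t\sim\mathcal N(x_{A_t}^\top\theta,\sigma^2)$. The best arm $i_*=\arg\max_i x_i^\top\theta$ is almost surely unique. We speak of the *Gaussian model* when the rewards are Gaussian and $\theta\sim\mathcal N(\mu_0,\Sigma_0)$ with $\Sigma_0\succ0$.

PI-BAI takes counts $N=(n_1,\dots,n_K)$ with $\sum_i n_i\le n$ and pulls arm $i$ exactly $n_i$ times. Zero counts are allowed. Given the history $H_n$, it ranks the arms by $x_i^\top\mathbb E[\theta\mid H_n]$, with ties broken by index, and returns the first one, $J_n$. Its PoE is $\mathcal P_n=\mathbb P(J_n\ne i_*)$. We put $V_N=\sigma^{-2}\sum_i n_ix_ix_i^\top$.

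In the Gaussian model, let $\hat\Sigma=(\Sigma_0^{-1}+V_N)^{-1}$, $m_{ij}=u_{ij}^\top\mu_0$, $v_{ij}=\|u_{ij}\|_{\Sigma_0}$ and $s_{ij}=\|u_{ij}\|_{\hat\Sigma}$. In this notation, Theorems 4.1 and 4.2 of Nguyen et al. (2025) state that

$$\mathcal P_n\le\mathcal U_n:=\sum_{i\ne j}\frac{s_{ij}}{v_{ij}}\exp\Big(-\frac{m_{ij}^2}{2v_{ij}^2}\Big),\tag{1}$$

where the sum is over ordered pairs.

### 2.1 The Hardest Competitor

Let $q_{ij}(\theta)$ be the probability, given $\theta$, that arm $i$ is ranked before arm $j$. Define

$$\mathcal Q_n=\mathbb E\Big[\max_{j\ne i_*}q_{j\,i_*}(\theta)\Big].\tag{2}$$

In the Gaussian model with every arm sampled, this is the prior mean of an explicit function:

$$\mathcal Q_n=\mathbb E\,\Phi\Big(-\min_{j\ne i_*}\frac{u_{i_*j}^\top\hat\Sigma(\Sigma_0^{-1}\mu_0+V_N\theta)}{\|\hat\Sigma u_{i_*j}\|_{V_N}}\Big).\tag{3}$$

**Analysis overview.** An error occurs as soon as one arm overtakes $i_*$, so $\mathcal P_n\ge\mathcal Q_n$. The usual upper bound replaces the maximum in (2) by a sum. For a fixed $\theta$, this can indeed cost a factor of order $K$. Our main result is that, on average over a log-concave prior, the maximum is already correct up to a small constant.

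## 3 ALLOCATION STRATEGIES

We describe two ways to choose the counts. Their guarantees are in Section 4.2.

**Allocation by convex optimization.** In the Gaussian model, write $\theta=\mu_0+\Sigma_0^{1/2}\xi$ and view $i_*$ as a function of $\xi\sim\mathcal N(0,I)$. For real $N\ge0$, let $R_N=(I+\Sigma_0^{1/2}V_N\Sigma_0^{1/2})^{-1}$. Draw $T\sim\mathrm{Exp}(1)$ and $Z\sim\mathcal N(0,I)$ independently, and define

$$F(N)=\mathbb P\big(i_*(\xi)\ne i_*(\xi_T)\big),\qquad \xi_T=e^{-TR_N}\xi+(I-e^{-2TR_N})^{1/2}Z.\tag{4}$$

Thus $F$ is the probability that a random perturbation changes the best arm, and it can be simulated directly. We will show that the exponential law of $T$ makes $F$ convex. The strategy Cvx approximately minimizes $F(n\omega)$ over $\omega\in\Delta_K$, by the procedure of Appendix B.4.

**Allocation by optimal design.** The strategy KW uses weights $\omega$ with $x_kx_k^\top\preceq d\sum_i\omega_ix_ix_i^\top$ for all $k$. Such weights exist by Kiefer and Wolfowitz (1960).

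**Rounding.** Both strategies convert $\omega$ into integer counts with $\sum_i n_i\le n$ and

$$V_{n\omega}\preceq\rho V_N.\tag{5}$$

If $n\ge K$, the counts $n_i=\lceil(n-K+1)\omega_i\rceil$ give $\rho=n/(n-K+1)$. If $n>45d$, the polynomial-time rounding of Allen-Zhu et al. (2017, Section 2) gives $\rho=(1-\sqrt{45d/n})^{-1}$. Hence $\rho\le2$ is available whenever $n\ge\min\{2K,180d\}$.

## 4 BANDIT SETTINGS

### 4.1 Multi-Armed Bandits

Here $x_i=e_i$, and the $\theta_i\sim\mathcal N(\mu_{0,i},\sigma_{0,i}^2)$ are independent. For $n_i\ge1$, set

$$\alpha_i=\frac{n_i\sigma_{0,i}^2}{\sigma^2+n_i\sigma_{0,i}^2},\qquad \bar\theta_i=\mu_{0,i}+\alpha_i(\theta_i-\mu_{0,i}),\qquad\tau_i^2=\frac{\alpha_i^2\sigma^2}{n_i}.$$

**Theorem 4.1 (Matching bounds for multi-armed bandits).** *For all $K$, all prior parameters and all positive counts,*

$$\mathcal Q_n\le\mathcal P_n\le4\mathcal Q_n\le\mathcal U_n,\qquad\text{where}\quad\mathcal Q_n=\mathbb E\,\Phi\Big(-\min_{j\ne i_*}\frac{\bar\theta_{i_*}-\bar\theta_j}{(\tau_{i_*}^2+\tau_j^2)^{1/2}}\Big).$$

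**Size of the improvement.** Take identical priors with variance $\sigma_0^2$ and $n_i=n/K$, and let $\tau=(\sigma/\sigma_0)\sqrt{2K/n}$. Appendix B.3 derives from the theorem that, up to universal constants,

$$\mathcal P_n\asymp\min\{1,\tau\sqrt{\log K}\},\qquad\text{whereas}\qquad\mathcal U_n\asymp K^2\min\{1,\tau\}.\tag{6}$$

The gain is at least of order $K^2/\sqrt{\log K}$. The same example shows that the constant 4 cannot be lowered below 2.

When a finite sum is preferred, the next bound has one term per arm.

**Proposition 4.2 (Single-sum bound).** *With $p_k=\mathbb P(i_*=k)$,*

$$\mathcal P_n\le\sum_{k\in[K]}\frac{\exp(-\Phi^{-1}(p_k)^2/2)}{\sqrt{1+n_k\sigma_{0,k}^2/\sigma^2}}.$$

**Allocation by minimizing the pairwise bound.** Let $\mathcal P_n^{\rm fix}$ be the smallest PoE over all counts with sum at most $n$ and all recommendation rules. The slack in (1) affects the allocation already with four arms.

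**Proposition 4.3.** *For every $C$, there is a four-armed problem with the following property. If $\omega$ minimizes $\mathcal U_n$ over $\Delta_K$, then PI-BAI with counts $\lfloor\omega_in\rfloor$ has $\mathcal P_n\ge C\,\mathcal P_n^{\rm fix}$.*

This concerns the exact minimizer. In their experiments, Nguyen et al. (2025) mix it with heuristic weights.

### 4.2 Linear and Hierarchical Bandits

Theorem 4.1 is a special case of our main result.

**Theorem 4.4 (Matching bounds for linear bandits).** *In the Gaussian model, for all arms, prior parameters and counts,*

$$\mathcal Q_n\le\mathcal P_n\le4\mathcal Q_n\le\mathcal U_n,$$

*and every recommendation rule using the same counts has PoE at least $\mathcal Q_n/2$. For an arbitrary log-concave prior,*

$$\mathcal Q_n\le\mathcal P_n\le\frac{e^2}{e-1}\,\mathcal Q_n\le4.31\,\mathcal Q_n.$$

**Hierarchical bandits.** In this model $\mu\sim\mathcal N(\nu,\Sigma)$, and the $\theta_i\mid\mu\sim\mathcal N(b_i^\top\mu,\sigma_{0,i}^2)$ are conditionally independent. It is the Gaussian model with $x_i=e_i$, $\mu_{0,i}=b_i^\top\nu$ and $(\Sigma_0)_{ij}=b_i^\top\Sigma b_j+\sigma_{0,i}^2\mathbb 1\{i=j\}$. All results of this section apply to it, including the comparison with (1).

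**Allocation by convex optimization.** The strategy Cvx avoids the failure in Proposition 4.3.

**Theorem 4.5 (Near-optimal fixed allocation).** *In the Gaussian model, $F$ is convex and $F(N)/2\le\mathcal P_n\le4F(N)$. Let $\varepsilon\in(0,1)$ and $\lambda=n\max_i\|x_i\|_{\Sigma_0}^2/\sigma^2$. Then Cvx can be implemented in expected time polynomial in $K,d,n,\lambda,1/\varepsilon$ so that, averaged over its randomness,*

$$\mathcal P_n\le8(1+\varepsilon)\rho\,\mathcal P_n^{\rm fix}.$$

Time is counted in real arithmetic operations, eigendecompositions, evaluations of $\exp$ and $\Phi$, and scalar random draws.

**Allocation by optimal design.** Let $\mathcal P_n^{\rm ad}$ be the infimum of the PoE over all adaptive algorithms with budget $n$.

**Theorem 4.6 (Lower bound for adaptive algorithms).** *Suppose that $n\sigma^{-2}x_kx_k^\top\preceq LV_N$ for all $k$. This holds with $L=\rho d$ for KW, and with $L=K$ when $n_i=n/K$. In the Gaussian model,*

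$$\mathcal P_n^{\rm ad}\ge\frac{\mathcal P_n}{4(2+\sqrt L)}\ge\frac{\mathcal Q_n}{4(2+\sqrt L)}.$$

*For any log-concave prior, the same holds with $2e$ in place of 4. Conversely, there is a universal $c>0$ such that, for every $K$, some $K$-armed problem with $d=K$ and $n\ge 2K$ has $\mathcal P_n^{\rm fix}\ge c\sqrt d\,\mathcal P_n^{\rm ad}$.*

### 4.3 Generalized Linear Bandits

Now let the reward of arm $i$ have density $\exp(y\,x_i^\top\theta-\Lambda(x_i^\top\theta))$ with respect to a fixed measure, where $\Lambda$ is finite on $\mathbb R$ and $\Lambda''>0$. Logistic and Poisson bandits are examples. The mean reward is increasing in $x_i^\top\theta$, so $i_*$ is unchanged. We keep the ranking by $x_i^\top\mathbb E[\theta\mid H_n]$, computed from the exact posterior.

**Theorem 4.7 (Matching bounds for generalized linear bandits).** *For every log-concave prior and all counts, $\mathcal Q_n\le\mathcal P_n\le8e\,\mathcal Q_n$.*

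The same tools give an analogue of (1) for Bernoulli rewards.

**Proposition 4.8 (Logistic bandits).** *Let $\Lambda(z)=\log(1+e^z)$ and $\theta\sim\mathcal N(\mu_0,\Sigma_0)$, and suppose that the sampled arms span $\mathbb R^d$. Put*

$$\mu^{ij}=\mu_0-\frac{m_{ij}}{v_{ij}^2}\Sigma_0u_{ij},\qquad\sigma_{ijk}^2=2+2e^{\|x_k\|^2_{\Sigma_0}/2}\cosh(x_k^\top\mu^{ij}),\qquad V^{ij}=\sum_k\frac{n_kx_kx_k^\top}{\sigma_{ijk}^2}.$$

*Then*

$$\mathcal P_n\le2.2\sum_{i\ne j}\frac{\|u_{ij}\|_{(V^{ij})^{-1}}}{v_{ij}}\exp\Big(-\frac{m_{ij}^2}{2v_{ij}^2}\Big).$$

*In particular, $\mathcal P_n=\mathcal O(1/\sqrt n)$ for fixed positive weights.*

## 5 GENERAL PROOF SCHEME

**From pairs to arms.** Let $q_i=\min_{j\ne i}q_{ij}$. Since $q_{ij}+q_{ji}=1$,

$$q_i+q_j\le1\quad(i\ne j),\qquad\mathcal Q_n=\mathbb E[1-q_{i_*}(\theta)].\tag{7}$$

Each $q_{ij}$ is a Gaussian average, so it changes slowly with $\theta$. Taking a minimum preserves this property, whatever the number of arms.

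**Comparison under the posterior.** As Nguyen et al. (2025) do, we condition on $H_n$. We then evaluate the *frequentist* quantity $1-q_{i_*}(\theta)$ at a posterior draw of $\theta$. The posterior is concentrated on the scale at which the $q_i$ change. So if $q_{i_*}$ is usually close to 1 under the posterior, one arm must carry most of the posterior mass.

To state this precisely, call $q:\mathbb R^m\to[0,1]$ *regular* if $q\equiv0$, or $q\equiv1$, or $q=\Phi\circ h$ with $h$ 1-Lipschitz. Call a random vector a *contracted Gaussian* if it has the law of a 1-Lipschitz function of a standard Gaussian vector.

**Lemma 5.1.** *Let $X$ be a contracted Gaussian, and let $I\in[K]$ be a random variable on the same probability space. Let $q_1,\dots,q_K$ be regular, with $q_i+q_j\le1$ for $i\ne j$. With $\bar\pi=\max\{1/2,\max_i\mathbb P(I=i)\}$,*

$$\mathbb E[1-q_I(X)]\ge\bar\pi(1-\bar\pi).$$

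In the Gaussian model, the posterior error of $J_n$ is at most $4\bar\pi(1-\bar\pi)$. Averaging over $H_n$ gives $\mathcal P_n\le4\mathcal Q_n$. Appendix B contains the complete proofs.

## 6 CONCLUSION

Under a log-concave prior, the PoE of a fixed allocation is governed by the hardest single comparison with the best arm. In Gaussian models this determines the PoE within a factor 4, and a convex program finds a fixed allocation that is optimal up to a constant. The best constant in Theorem 4.4 lies between 2 and 4 and remains open. The running time in Theorem 4.5 is a high-degree polynomial, and we have not tested the method numerically. Our allocation guarantee also does not cover budgets below $\min\{K,45d\}$.

## References

- Allen-Zhu, Li, Singh and Wang (2017). Near-optimal discrete optimization for experimental design: a regret minimization approach. arXiv:1711.05174.
- Atsidakou, Katariya, Sanghavi and Kveton (2022). Bayesian fixed-budget best-arm identification. arXiv:2211.08572.
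- Audibert, Bubeck and Munos (2010). Best arm identification in multi-armed bandits. *COLT*.
- Ben-Haim and Eldar (2009). A lower bound on the Bayesian MSE based on the optimal bias function. *IEEE Trans. Inf. Theory*.
- Borell (1975). The Brunn–Minkowski inequality in Gauss space. *Invent. Math.*
- Brascamp and Lieb (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.*
- Caffarelli (2000). Monotonicity properties of optimal transportation and the FKG and related inequalities. *Comm. Math. Phys.*
- Cesa-Bianchi and Lugosi (2006). *Prediction, Learning, and Games*.
- Cover and Hart (1967). Nearest neighbor pattern classification. *IEEE Trans. Inf. Theory*.
- Flaxman, Kalai and McMahan (2005). Online convex optimization in the bandit setting. *SODA*.
- Huang, Hou and Tan (2026). Bayesian best-arm identification with abstention: a polynomial-to-exponential phase transition. arXiv:2606.29203.
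- Karp and Luby (1983). Monte-Carlo algorithms for enumeration and reliability problems. *FOCS*.
- Kiefer and Wolfowitz (1960). The equivalence of two extremum problems. *Canad. J. Math.*
- Komiyama, Ariu, Kato and Qin (2021). Rate-optimal Bayesian simple regret in best arm identification. arXiv:2111.09885.
- Ledoux (1994). Semigroup proofs of the isoperimetric inequality in Euclidean and Gauss space. *Bull. Sci. Math.*
- Lovász and Vempala (2007). The geometry of logconcave functions and sampling algorithms. *Random Struct. Algorithms*.
- Maiti, Xu and Jamieson (2026). On the power of adaptivity for ε-best arm identification in linear bandits. arXiv:2605.15663.
- Neeman (2014). Testing surface area with arbitrary accuracy. *STOC*.
- Nguyen, Aouali, György and Vernade (2025). Prior-dependent allocations for Bayesian fixed-budget best-arm identification in structured bandits. *AISTATS*. arXiv:2402.05878.
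- Pisier (1986). Probabilistic methods in the geometry of Banach spaces. *Lecture Notes in Math.* 1206.
- Prékopa (1973). On logarithmic concave measures and functions. *Acta Sci. Math.*
- Salman et al. (2019). Provably robust deep learning via adversarially trained smoothed classifiers. *NeurIPS*.

## A EXTENDED RELATED WORK

**Near ties and adaptivity.** Komiyama et al. (2021), for simple regret, and Huang et al. (2026), for the PoE, show that near ties between the two best arms drive the risk as $n\to\infty$. Theorem 4.4 also covers budgets at which many arms are close together. Maiti et al. (2026) study the value of adaptivity in linear bandits under a worst-case criterion, whereas Theorem 4.6 holds prior by prior.

**Origin of the tools.** The regularity of Gaussian averages is classical and is used in randomized smoothing (Salman et al., 2019). The comparison of the Bayes error with the disagreement of two posterior draws is due to Cover and Hart (1967). The variational form (10) is a relative of the optimal-bias functional introduced by Young and Westerberg and developed by Ben-Haim and Eldar (2009). The smoothing step in Appendix B.5 follows ideas of Ledoux (1994) and Neeman (2014). The optimizer combines the sampler of Karp and Luby (1983) with gradient estimation in the style of Flaxman et al. (2005).

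## B MISSING PROOFS

### B.1 Technical Results

We use the following known facts.

**(F1)** Marginals of log-concave functions are log-concave (Prékopa, 1973). A density proportional to $e^{-\|y-y_0\|^2/2}$ times a log-concave function is the law of a contracted Gaussian (Caffarelli, 2000).

**(F2)** Let $X$ be a contracted Gaussian and $h$ be 1-Lipschitz. If $\mathbb P(h(X)\le b)\ge\Phi(a)$, then $\mathbb P(h(X)\le b+t)\ge\Phi(a+t)$ for all $t\ge0$. This is the Gaussian isoperimetric inequality (Borell, 1975).

**(F3)** If $X,X'$ are independent copies of a contracted Gaussian and $f$ is Lipschitz and $C^1$, then $\mathbb E|f(X)-f(X')|\le\sqrt{\pi/2}\,\mathbb E\|\nabla f(X)\|$. This follows by integrating along $Z\cos t+Z'\sin t$ for $t\in[0,\pi/2]$ (Pisier, 1986).

**(F4)** A real random variable with a log-concave density exceeds its mean with probability at most $1-1/e$ (Grünbaum's inequality; see Lovász and Vempala, 2007).

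**(F5)** We have $2\Phi(-|a|)\le4\Phi(a)\Phi(-a)\le e^{-a^2/2}$. The second inequality compares the planar Gaussian mass outside a square and outside its inscribed disc. Also, if $D\sim\mathcal N(m,v^2-s^2)$, then $\mathbb Ee^{-D^2/(2s^2)}=(s/v)e^{-m^2/(2v^2)}$.

Let $\pi_i=\mathbb P(i_*=i\mid H_n)$ and $\pi_*=\max_i\pi_i$. The best recommendation rule has PoE $\mathcal B_n=\mathbb E[1-\pi_*]$. Let $\theta'$ be a posterior draw, independent of $\theta$ given $H_n$, and let $g_i=\mathbb 1\{i_*=i\}$. Define

$$\mathcal M_n=\mathbb P\big(i_*(\theta)\ne i_*(\theta')\big)=\mathbb E\Big[1-\sum_i\pi_i^2\Big]=\sum_i\mathbb E\operatorname{Var}(g_i\mid H_n).$$

Set $\beta=1/2$ in the Gaussian model and $\beta=1/e$ otherwise.

**Lemma B.1.** *We have $\pi_i\le1-\beta$ for all $i\ne J_n$, and $\beta\mathcal P_n\le\mathcal B_n\le\mathcal M_n\le2\mathcal B_n$.*

*Proof.* In all our models the posterior is log-concave. For $i\ne J_n$, the variable $u_{iJ_n}^\top\theta$ has nonpositive posterior mean and is positive when $i_*=i$. Gaussian symmetry, or (F1) and (F4), gives $\pi_i\le1-\beta$. Hence either $\pi_{J_n}=\pi_*$ or $1-\pi_*\ge\beta$. In both cases $\beta(1-\pi_{J_n})\le1-\pi_*$. The other inequalities follow from $\pi_*^2\le\sum_i\pi_i^2\le\pi_*$. ∎

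**Lemma B.2.** *Let $X$ be a contracted Gaussian, $q$ be regular, and $A$ be an event of probability $p$. Then $\mathbb E|\mathbb 1_A-q(X)|\ge p(1-p)$.*

*Proof.* The claim is clear if $p\in\{0,1\}$, $q\equiv0$ or $q\equiv1$. Otherwise let $h=\Phi^{-1}(q(X))$ and $a=\Phi^{-1}(p)$. Choose $b$ with $\mathbb P(h\le b)\ge1-p$ and $\mathbb P(h\ge b)\ge p$. Applying (F2) to $h$ and to $-h$ gives

$$\mathbb P(h>t)\le\Phi(a+b-t)\le p\quad(t>b),\qquad\mathbb P(h\ge t)\ge\Phi(a+b-t)\ge p\quad(t<b).$$

Also $|\mathbb 1_A-\Phi(h)|=\int|\mathbb 1_A-\mathbb 1\{h>t\}|\,\phi(t)\,dt$. With independent standard normals $Z_1,Z_2$, it follows that

$$\begin{aligned}\mathbb E|\mathbb 1_A-q(X)|&\ge\int|p-\mathbb P(h>t)|\,\phi(t)\,dt\ge\int|\Phi(a)-\Phi(a+b-t)|\,\phi(t)\,dt\\&=\mathbb P\big(\mathbb 1\{Z_1\le a\}\ne\mathbb 1\{Z_1+Z_2\le a+b\}\big).\end{aligned}$$

The variables $Z_\pm=(Z_1\pm Z_2)/\sqrt2$ are independent standard normals. The second indicator is a function of $Z_+$, and the first equals $\mathbb 1\{Z_-\le\sqrt2a-Z_+\}$. Conditioning on $Z_+$, the last probability is at least

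$$\mathbb E\,\Phi(-|Z_+-\sqrt2a|)=\tfrac12\mathbb P\big(|Z_-|>|Z_+-\sqrt2a|\big)=\tfrac12\mathbb P\big((Z_1-a)(Z_2-a)<0\big)=p(1-p).$$

The middle step uses $Z_-^2-(Z_+-\sqrt2a)^2=-2(Z_1-a)(Z_2-a)$. ∎

**Proof of Lemma 5.1.** Write $q_i$ for $q_i(X)$. The hypothesis $q_i+q_j\le1$ gives, for every $i$,

$$1-q_I\ge|\mathbb 1\{I=i\}-q_i|.\tag{8}$$

If $\mathbb P(I=i)\ge1/2$ for some $i$, the claim follows from (8) and Lemma B.2. Suppose then that $\mathbb P(I=i)<1/2$ for all $i$. We must show that $\mathbb E[1-q_I]\ge1/4$. Put $w_i=\mathbb P(q_i>1/2)$.

*Case 1: $w_i>1/2$ for some $i$.* Add to $\{I=i\}$ a part of $\{q_i>1/2\}$ so as to form an event $A$ of probability exactly $1/2$, using an independent uniform variable if necessary. On the added part, $1-q_i<q_i$. So (8) and Lemma B.2 give $\mathbb E[1-q_I]\ge\mathbb E|\mathbb 1_A-q_i|\ge1/4$.

*Case 2: $w_i\le1/2$ for all $i$.* The events $\{q_i>1/2\}$ are disjoint, so $\sum_iw_i\le1$. For $t\ge0$,

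$$\mathbb P(q_i>\Phi(t))\le\Phi(\Phi^{-1}(w_i)-t)\le2w_i\Phi(-t).$$

This is trivial if $w_i=0$. Otherwise the first step is (F2). The second holds because $\Phi^{-1}(w_i)\le0$ and $a\mapsto\Phi(a-t)/\Phi(a)$ is nondecreasing, by log-concavity of $\Phi$. Summing over $i$ gives $\mathbb P(q_I>s)\le2(1-s)$ for $s\in[1/2,1)$. Therefore $\mathbb Eq_I\le\frac12+\int_{1/2}^12(1-s)\,ds=\frac34$. ∎

### B.2 Proof of Theorems 4.1 and 4.4

**Reduction to white noise.** Let $E$ be the range of $V_N$, with inverses taken on $E$, and let $X=V_N^{1/2}\theta$. The statistic $S=V_N^{-1/2}\sigma^{-2}\sum_tY_tx_{A_t}$ is sufficient. It equals $X+Z$, where $Z$ is standard Gaussian on $E$ and independent of $\theta$. By (F1), the prior of $X$ is log-concave, and its posterior is the law of a contracted Gaussian.

Let $\chi:E\to[0,1]$ be measurable and $q(y)=\mathbb E\chi(y+Z)$. The Neyman–Pearson lemma for $\mathcal N(y,I)$ against $\mathcal N(y',I)$ gives

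$$q(y')\le\Phi\big(\Phi^{-1}(q(y))+\|y-y'\|\big),\tag{9}$$

so $q$ is regular. The ranking is a function of $S$, so each $q_{ij}$ is a regular function of $X$. A minimum of regular functions is regular, so the same is true of each $q_i$.

**Upper bound.** Apply Lemma 5.1 under the posterior, with $I=i_*$. With $\bar\pi=\max\{1/2,\pi_*\}$, it gives

$$\mathbb E[1-q_{i_*}(\theta)\mid H_n]\ge\bar\pi(1-\bar\pi).$$

If $\pi_{J_n}\ge1/2$, the right side is at least $(1-\pi_{J_n})/2$. Otherwise $1/2\le\bar\pi\le1-\beta$ by Lemma B.1, and the right side is at least $\beta(1-\beta)$. In both cases it is at least $\beta(1-\beta)(1-\pi_{J_n})$. Taking expectations and using (7),

$$\mathcal Q_n\ge\beta(1-\beta)\,\mathcal P_n.$$

The factor $1/(\beta(1-\beta))$ equals 4 for $\beta=1/2$ and $e^2/(e-1)$ for $\beta=1/e$.

**Lower bound.** Given $\theta$, the error probability is at least $q_{j\,i_*}(\theta)$ for each $j\ne i_*$. Thus $\mathcal P_n\ge\mathcal Q_n$, and $\mathcal B_n\ge\beta\mathcal Q_n$ by Lemma B.1.

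**Comparison with (1).** Consider the Gaussian model. Replacing the maximum in (2) by a sum shows that $\mathcal Q_n$ is at most the expected number of unordered pairs ranked wrongly. Let $D_{ij}=u_{ij}^\top\mathbb E[\theta\mid H_n]$, which has law $\mathcal N(m_{ij},v_{ij}^2-s_{ij}^2)$. Given $H_n$, the pair $\{i,j\}$ is ranked wrongly with probability $\Phi(-|D_{ij}|/s_{ij})$. By (F5),

$$\mathcal Q_n\le\sum_{i<j}\frac{s_{ij}}{2v_{ij}}e^{-m_{ij}^2/(2v_{ij}^2)}=\frac{\mathcal U_n}4.$$

Finally, given $\theta$, the posterior mean has law $\mathcal N\big(\hat\Sigma(\Sigma_0^{-1}\mu_0+V_N\theta),\hat\Sigma V_N\hat\Sigma\big)$. This yields (3) and the formula in Theorem 4.1. ∎

### B.3 Further Proofs for Multi-Armed Bandits

**Proof of (6).** Let $W$ be the maximum of $K$ independent standard normals, and let $\Gamma$ be the gap between the two largest. Recall that $\kappa_K:=\mathbb EW\asymp\sqrt{\log K}$. We have $\mathcal Q_n=\mathbb E\Phi(-\Gamma/\tau)=\frac12\mathbb P(\Gamma\le\tau|Z|)$ for an independent standard normal $Z$. For $t\ge0$,

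$$\mathbb P(\Gamma>t)=K\int\phi(y+t)\Phi(y)^{K-1}dy=\mathbb Ee^{-tW-t^2/2}.$$

By (F1), this function is log-concave. At $t=0$ it has value 1 and derivative $-\kappa_K$, so it is at most $e^{-\kappa_Kt}$. Together with $e^{-x}\ge1-x$, this gives

$$1-e^{-\kappa_Kt}\le\mathbb P(\Gamma\le t)\le\kappa_Kt+t^2/2.$$

Hence $\mathcal Q_n\asymp\min\{1,\tau\kappa_K\}$. Also $\mathcal U_n=K(K-1)(1+2/\tau^2)^{-1/2}$, which proves (6). As $\sigma\to\infty$, we have $\mathcal Q_n\to1/2$ and $\mathcal P_n\to1-1/K$. So $\mathcal P_n/\mathcal Q_n$ can be arbitrarily close to 2. ∎

**Proof of Proposition 4.2.** The pairs $(\theta_k,\theta_k')$ are independent across $k$. Change $\theta$ into $\theta'$ one coordinate at a time. Step $k$ changes the best arm only if $\theta_k$ and $\theta_k'$ lie on opposite sides of the maximum $W_k$ of the other current coordinates. The variable $W_k$ is independent of the pair and has the law of $\max_{j\ne k}\theta_j$.

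Let $\hat\mu_k$ and $\hat\sigma_k^2$ be the posterior mean and variance of $\theta_k$. The pair straddles a fixed level $w$ with probability $\mathbb E[2\Phi(a)\Phi(-a)]$, where $a=(\hat\mu_k-w)/\hat\sigma_k$. Put $\zeta_k=(\mu_{0,k}-W_k)/\sigma_{0,k}$. Lemma B.1 and (F5) give

$$\mathcal P_n\le2\mathcal M_n\le\sum_k\frac{\hat\sigma_k}{\sigma_{0,k}}\,\mathbb Ee^{-\zeta_k^2/2}.$$

We have $\mathbb E\Phi(\zeta_k)=p_k$, and $\phi\circ\Phi^{-1}$ is concave because its derivative is $-\Phi^{-1}$. Jensen's inequality finishes the proof. ∎

**Proof of Proposition 4.3.** Take unit variances, $\mu_0=(0,-a,-3a,-3a)$ and $n=a^4$, for a large even integer $a$. The pair $\{3,4\}$ contributes $\sqrt2s_{34}\ge\sqrt{8/(2+n_3+n_4)}$ to $\mathcal U_n$, with equality if $n_3=n_4$. The other pairs contribute at most $10e^{-a^2/4}$ in total.

If $n(\omega_1+\omega_2)\ge1$, then $\mathcal U_n\ge\sqrt{8/(n+1)}$. The weights $(0,0,\frac12,\frac12)$ give $\mathcal U_n\le\sqrt{8/(n+2)}+10e^{-a^2/4}$, which is smaller for large $a$. So a minimizer samples neither arm 1 nor arm 2, and arm 2 is never returned. Thus

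$$\mathcal P_n\ge\mathbb P(i_*=2)\ge\Phi(-a/\sqrt2)-2\Phi(-3a/\sqrt2)=\Omega(a^{-1}e^{-a^2/4}).$$

Now split the budget equally between arms 1 and 2, and return the one with the larger posterior mean. By (F5), the error is at most

$$2\Phi(-3a/\sqrt2)+\tfrac12(1+n/2)^{-1/2}e^{-a^2/4}=\mathcal O(a^{-2}e^{-a^2/4}).$$

The ratio of the two errors tends to infinity with $a$. ∎

### B.4 Proof of Theorem 4.5

**Comparison with the PoE.** Work in an orthonormal eigenbasis of $R_N$, with eigenvalues $r_k\in(0,1]$. Expand $g=(g_i)_{i\in[K]}$ in orthonormal Hermite polynomials of $\xi$, with coefficients $\hat g_\gamma\in\mathbb R^K$ for $\gamma\in\mathbb N^d$. Then $\sum_\gamma\|\hat g_\gamma\|^2=1$. Put $y_\gamma=\sum_k\gamma_kr_k$.

The whitened versions of $\theta$ and $\theta'$ have cross-covariance $I-R_N$. Given $T$, the pair $(\xi,\xi_T)$ has cross-covariance $e^{-TR_N}$. Mehler's formula and $\mathbb Ee^{-Ty}=1/(1+y)$ give

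$$\mathcal M_n=\sum_\gamma\|\hat g_\gamma\|^2\Big(1-\prod_k(1-r_k)^{\gamma_k}\Big),\qquad F(N)=\sum_\gamma\|\hat g_\gamma\|^2\frac{y_\gamma}{1+y_\gamma}.$$

The bracket is at least $1-e^{-y_\gamma}\ge y_\gamma/(1+y_\gamma)$, and at most $\min\{1,y_\gamma\}\le2y_\gamma/(1+y_\gamma)$. So $F\le\mathcal M_n\le2F$, and Lemma B.1 gives $F/2\le\mathcal B_n\le\mathcal P_n\le4F$.

**Convexity.** Let $f:\mathbb R^d\to\mathbb R^K$ range over the Gaussian Sobolev space $H^1$, which does not depend on $N$. We have $\sum_i\mathbb E\|\nabla f_i\|_{R_N}^2=\sum_\gamma y_\gamma\|\hat f_\gamma\|^2$. Minimizing coefficient by coefficient yields

$$F(N)=\min_f\ \mathbb E\Big[\|g-f\|^2+\sum_i\|\nabla f_i\|_{R_N}^2\Big].\tag{10}$$

The map $(v,C)\mapsto v^\top C^{-1}v$ is jointly convex on $C\succ0$, and $R_N^{-1}$ is affine in $N$. So the objective is jointly convex in $(f,N)$, and $F$ is convex. Formula (10) also gives, for $t\ge1$,

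$$V_N\preceq tV_{N'}\ \Longrightarrow\ R_{N'}\preceq tR_N\ \Longrightarrow\ F(N')\le tF(N).\tag{11}$$

**Simulation.** Let arm 1 have the largest prior mean. Put $p_i=\mathbb P(i_*=i)$, $p=1-p_1>0$ and $\ell(w)=F(nw)/(2p)$ for $w\ge0$. The labels $I=i_*(\xi)$ and $I'=i_*(\xi_T)$ are exchangeable, so

$$\ell(w)=\tfrac12\,\mathbb E\big[\mathbb 1\{I'\ne I\}+\mathbb 1\{I'=1\}\,\big|\,I\ne1\big].$$

The event $\{I\ne1\}$ is a union of $K-1$ half-spaces. To sample from it, choose a half-space with probability proportional to its prior mass, and draw $\xi$ from the prior restricted to it. Accept with probability one over the number of half-spaces containing $\xi$. At most $K$ trials are needed on average. We thus obtain an unbiased $[0,1]$-valued estimate of $\ell(w)$.

For $\omega\in\Delta_K$, the eigenvalues of $R_{n\omega}$ are at least $1/(1+\lambda)$. Since $p_i\le1/2$ for $i\ne1$, we have $\sum_{\gamma\ne0}\|\hat g_\gamma\|^2=\sum_ip_i(1-p_i)\ge p/2$. Hence $\ell(\omega)\ge1/(8+4\lambda)$. It therefore suffices to minimize $\ell$ to additive accuracy $\delta=\varepsilon/(8+4\lambda)$.

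**Optimization.** Let $\eta=\delta/(4K)$ and $\tilde\ell(\omega)=\mathbb E\ell(\omega+\eta U)$, with $U$ uniform on $[1,2]^K$. This function is convex and differentiable. By (11),

$$\ell(\omega+2\eta\mathbf 1)\le\tilde\ell(\omega)\le\ell(\omega).$$

Its $i$-th partial derivative is $\eta^{-1}\mathbb E[\ell(\omega+\eta U^{i,2})-\ell(\omega+\eta U^{i,1})]$, where $U^{i,c}$ is $U$ with coordinate $i$ set to $c$. So $2K$ simulations give an unbiased gradient estimate with entries in $[-1/\eta,1/\eta]$.

Run exponential weights on these estimates for $M=\lceil8\log K/(\eta\delta)^2\rceil$ steps. Its average regret is at most $\eta^{-1}\sqrt{2\log K/M}\le\delta/2$ (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). By convexity, the average iterate $\bar\omega$ satisfies $\mathbb E\tilde\ell(\bar\omega)\le\min_{\Delta_K}\ell+\delta/2$. Output $\hat\omega=(\bar\omega+2\eta\mathbf 1)/(1+2K\eta)$. By (11),

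$$\ell(\hat\omega)\le(1+2K\eta)\,\tilde\ell(\bar\omega)\le\tilde\ell(\bar\omega)+\delta/2.$$

Thus $\mathbb EF(n\hat\omega)\le(1+\varepsilon)\min_\omega F(n\omega)$.

Every feasible count vector is coordinatewise below some $n\omega$. So (11) and $F\le2\mathcal B_n$ give $\min_\omega F(n\omega)\le2\mathcal P_n^{\rm fix}$. After rounding, (5) and (11) give $\mathcal P_n\le4\rho\,\mathbb EF(n\hat\omega)\le8(1+\varepsilon)\rho\,\mathcal P_n^{\rm fix}$. ∎

### B.5 Proof of Theorem 4.6

**Simulating an adaptive algorithm.** Fix an adaptive algorithm with output $J$ and PoE $\epsilon$. Keep $E$ and $X$ from Appendix B.2. The hypothesis implies that $x_k\in E$, and that $c_k=\sqrt{n/L}\,V_N^{-1/2}x_k$ has norm at most $\sigma$.

Consider observations $S_t=\sqrt{L/n}\,X+Z_t$ for $t\in[n]$, with independent standard Gaussian noise. Given $\theta$, we have $c_k^\top S_t\sim\mathcal N(x_k^\top\theta,\|c_k\|^2)$. After adding independent noise, $S_t$ therefore supplies the reward of whichever arm is pulled in round $t$. The statistic $n^{-1/2}\sum_tS_t\sim\mathcal N(\sqrt LX,I)$ is sufficient. Hence $a_i=\mathbb P(J=i\mid\theta)$ is a Gaussian average evaluated at $\sqrt LX$. It is a smooth function of $X$, and (9) gives $\|\nabla a_i\|\le\sqrt{L/(2\pi)}$.

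**Smoothing.** Let $\psi(t)=2t^2$ on $[0,1/2]$, extended to $[0,1]$ by $\psi(1-t)=1-\psi(t)$. Put $f_i=\psi(a_i)$ and $\delta_i=|g_i-a_i|$. Then

$$\sum_i\mathbb E\delta_i=2\epsilon,\qquad|g_i-f_i|=\psi(\delta_i)\le2\delta_i,\qquad\psi'(a_i)=4\min\{a_i,1-a_i\}\le4\delta_i.$$

The triangle inequality and (F3), applied under the posterior of PI-BAI, give

$$\mathcal M_n=\tfrac12\sum_i\mathbb E|g_i(\theta)-g_i(\theta')|\le\sum_i\mathbb E\Big[|g_i-f_i|+\tfrac12\sqrt{\tfrac\pi2}\,\|\nabla f_i\|\Big]\le2(2+\sqrt L)\,\epsilon.$$

Since $\mathcal Q_n\le\mathcal P_n\le\mathcal M_n/\beta$, the lower bounds follow.

**Converse.** Take independent standard normal priors and $\sigma=1$, and let $n\to\infty$ along multiples of $4K$. By symmetry and convexity, uniform weights minimize $F$. Appendix B.4 and (6) then give $\mathcal P_n^{\rm fix}\ge c'\kappa_K\sqrt{K/n}$ for large $n$, with $c'>0$ universal.

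Now spend $n/2$ pulls uniformly and keep the two best empirical arms. Pull each of them $n/4$ more times, and return the one with the larger fresh average. Three arm means lie within $n^{-1/3}$ of each other with probability $\mathcal O_K(n^{-2/3})$. Some first-stage average is off by $n^{-1/3}/2$ or more with probability $o(n^{-1/2})$. Outside these events, the best arm is kept. By Appendix B.3,

$$\mathcal P_n^{\rm ad}\le\mathbb E\Phi\big(-\Gamma\sqrt{n/8}\big)+o(n^{-1/2})\le\big(2/\sqrt\pi+o(1)\big)\kappa_K/\sqrt n.$$

Comparing the two bounds completes the proof. ∎

### B.6 Proofs for Generalized Linear Bandits

The likelihood depends only on the projection of $\theta$ onto the span $E$ of the sampled arms. This projection has a log-concave prior by (F1). On $E$, the matrix $G(\theta)=\sum_kn_k\Lambda''(x_k^\top\theta)x_kx_k^\top$ is positive definite. It is both the Fisher information and the Hessian of the negative log-likelihood.

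The inequality of Brascamp and Lieb (1976) states that $\operatorname{Var}f\le\mathbb E\|\nabla f\|^2_{(\nabla^2\Psi)^{-1}}$ under a density $e^{-\Psi}$ with $\nabla^2\Psi\succ0$. Hence

$$\operatorname{Var}(f\mid H_n)\le\mathbb E\big[\|\nabla f\|_{G^{-1}}^2\,\big|\,H_n\big]$$

for bounded, locally Lipschitz $f$ on $E$ and smooth positive priors. If $\|\nabla f\|_{G^{-1}}$ is bounded, this extends to all log-concave priors. To see this, convolve the prior with a narrow Gaussian. The posteriors then converge in total variation, because the likelihood is almost surely bounded in $\theta$. For any bounded function $g$ of $\theta$, it follows that

$$\mathbb E\operatorname{Var}(g\mid H_n)\le2\,\mathbb E\big[(g-f)^2+\|\nabla f\|_{G^{-1}}^2\big].\tag{12}$$

**Proof of Theorem 4.7.** The lower bound is proved as in Appendix B.2. For the upper bound, apply the Cramér–Rao inequality to the indicator that $i$ is ranked before $j$. It gives $\|\nabla q_{ij}\|_{G^{-1}}^2\le q_{ij}(1-q_{ij})$. Almost everywhere, $\nabla q_i$ is the gradient of some $q_{ij}$ attaining the minimum, so $q_i$ satisfies the same inequality.

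Let $f_i=(2q_i-1)_+$. By (7), at most one $f_i$ is positive at any point. We claim that, almost everywhere,

$$\sum_i\big[(g_i-f_i)^2+\|\nabla f_i\|_{G^{-1}}^2\big]\le4(1-q_{i_*}).$$

If $q=q_{i_*}>1/2$, the left side is at most $4(1-q)^2+4q(1-q)=4(1-q)$. If $q_{i_*}\le1/2$, arm $i_*$ contributes 1. At most one other arm $k$ contributes, and it adds at most $(2q_k-1)^2+4q_k(1-q_k)=1$. The total is then at most $2\le4(1-q_{i_*})$.

Summing (12) over $i$ gives $\mathcal M_n\le8\mathcal Q_n$, and Lemma B.1 gives $\mathcal P_n\le8e\,\mathcal Q_n$. ∎

**Proof of Proposition 4.8.** If $i_*(\theta)\ne i_*(\theta')$, then $\theta$ and $\theta'$ order some pair differently. By Lemma B.1,

$$\mathcal P_n\le e\mathcal M_n\le2e\sum_{i<j}\mathbb E\operatorname{Var}\big(\mathbb 1\{u_{ij}^\top\theta>0\}\,\big|\,H_n\big).\tag{13}$$

Fix a pair, drop its indices, and orient it so that $m\le0$. Let $D=u^\top\theta$, with density $p_D$, and let $s=\|u\|_{V^{-1}}$.

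Put $c_k=n_kx_k^\top V^{-1}u/\sigma_k^2$. With sums over the sampled arms, $u=\sum_kc_kx_k$ and $\sum_kc_k^2\sigma_k^2/n_k=s^2$. Since $1/\Lambda''(z)=2+2\cosh z$, the Cauchy–Schwarz inequality gives

$$\|u\|_{G^{-1}}^2\le\sum_k\frac{c_k^2}{n_k}\big(2+2\cosh(x_k^\top\theta)\big).$$

Let $b_k=x_k^\top\Sigma_0u/v$. Given $D=t\ge0$, the variable $x_k^\top\theta$ is normal with mean $x_k^\top\mu^{ij}+b_kt/v$ and variance $\|x_k\|_{\Sigma_0}^2-b_k^2$. So

$$\mathbb E[\cosh(x_k^\top\theta)\mid D=t]\le e^{(\|x_k\|_{\Sigma_0}^2-b_k^2)/2+|b_k|t/v}\cosh(x_k^\top\mu^{ij}).$$

Moreover, $p_D(t)\le p_D(0)e^{-t^2/(2v^2)}$ and $|b_k|t/v-t^2/(2v^2)\le b_k^2/2$. Together these give

$$p_D(t)\,\mathbb E\big[\|u\|_{G^{-1}}^2\,\big|\,D=t\big]\le p_D(0)\,s^2\qquad(t\ge0).$$

Apply (12) with $g=\mathbb 1\{D>0\}$ and $f=(1-e^{-D/s})g$. We obtain

$$\mathbb E\operatorname{Var}(g\mid H_n)\le2\int_0^\infty e^{-2t/s}\,2p_D(0)\,dt=\frac{2s}{\sqrt{2\pi}\,v}e^{-m^2/(2v^2)}.$$

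Substituting into (13) and passing to ordered pairs gives the claim, since $2e/\sqrt{2\pi}<2.2$. ∎
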